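\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ball}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xo}{x^{\circ}}
\newcommand{\tz}{t^{\circ}}
\begin{document}

\title{On the order of convergence attainable at Newton's cost\\ at simple singular roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a $C^4$ equation $f(x)=0$ can be solved near a simple singular root
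(corank one, nondegenerate second derivative) with one value of $f$ and one Jacobian per iteration.
If both are taken at the same point, as in Newton's method, the best dimension-independent order
of a deterministic method is exactly $\sqrt3$. We give a method of this order and prove that in infinite
dimension none is faster, even with unlimited memory and even on quadratic maps.
If they may be taken at different points, as in the two-step modified Newton (King--Werner) method,
this barrier disappears: we construct a quadratically convergent method.
With a safeguard, its error bound is uniform over singular and nearly singular problems that have a nearby root.
All convergence results are local and assume exact arithmetic. They apply to the critical and nearly critical
Riccati equations of transport theory.

\textbf{Keywords:} Singular problems, optimal order of convergence, lower bounds,
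two-step modified Newton method, nonsymmetric algebraic Riccati equation
\end{abstract}

\section{Introduction}

We consider the local solution of a nonlinear equation $f(x)=0$ at a \emph{simple singular root} $x^*$.
This means that $f'(x^*)$ has a range of codimension one and
\begin{equation}\label{eq:simple}
 \ker f'(x^*)=\operatorname{span}\{v\},\qquad f''(x^*)vv\notin\operatorname{range}f'(x^*).
\end{equation}
An example comes from neutron transport. Lu \cite{Lu} reduced the nonsymmetric algebraic
Riccati equation of that theory \cite{JL,GL} to
\begin{equation}\label{eq:transport}
 f(x)=\begin{bmatrix}\xi-\xi\circ(P\zeta)-e\\ \zeta-\zeta\circ(\widetilde P\xi)-e\end{bmatrix}=0,
 \qquad x=(\xi,\zeta)\in\RS^{2n}.
\end{equation}
Here $\circ$ is the Hadamard product, $e$ is the vector of ones, and the positive matrices $P,\widetilde P$
depend smoothly on parameters $\alpha\in[0,1)$ and $c\in(0,1]$.
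For $(\alpha,c)=(0,1)$ the minimal positive solution is a simple singular root.

At such a root Newton's method converges linearly with ratio $1/2$ \cite{Re,DKK,Gr}.
Liang and Ling \cite{LL} sought a faster solver of the same cost in the two-step modified Newton method
\begin{equation}\label{eq:KW}
 y_k=x_k-f'(z_{k-1})^{-1}f(x_k),\qquad z_k=\tfrac12(x_k+y_k),\qquad x_{k+1}=x_k-f'(z_k)^{-1}f(x_k),
\end{equation}
where $z_{-1}=x_0$. This scheme is due to King and Werner \cite{Ki,We}; see also \cite{MW,Po}.
It evaluates $f$ and $f'$ once per iteration, at different points, and has order $1+\sqrt2$ at regular roots.
We call such evaluations \emph{split}, and those of Newton's method \emph{paired}.
In \cite{LL}, \eqref{eq:KW} is shown to converge monotonically for \eqref{eq:transport}, with a linear error bound
near the null direction in the singular case. The scheme itself is not superlinear at singular roots in general:
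for $f(x)=x^2$ and $x_0>0$ one has $y_k\ge x_k/2$ and $x_{k+1}=x_ky_k/(x_k+y_k)\ge x_k/3$.
This leaves two questions. What order can be reached at a singular root at Newton's cost?
Does splitting the evaluations help there, as it does at regular roots?

The superlinear methods known to us cost more or have a lower order than those given below.
The over-relaxation of Kelley and Suresh \cite{KS} has order below two and uses two Jacobians per step.
The practical tensor method analyzed in \cite{FFS} has three-step order $3/2$.
Bordering and deflation \cite{GR,LVZ} converge quadratically, but need second derivatives or a second
Jacobian, which gives $\sqrt2$ per Jacobian. The turning point method of P\"onisch and Schwetlick \cite{PS}
is quadratic with one Jacobian and several values of $f$.
Recent work includes Newton--Anderson acceleration \cite{DP} and a superlinear endgame for polynomial systems
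of corank one \cite{KKZ}. The theory of maximal order, from Wo\'zniakowski \cite{Wo} to the recent proofs of the
Kung--Traub and Cordero--Torregrosa conjectures \cite{Co,Ca}, concerns regular roots.

We prove the following results for $C^4$ maps between Banach spaces. The methods start anywhere in a small ball about
the root. They are given its radius and two bordering vectors.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item One paired evaluation per iteration suffices for Q-order $\sqrt3$ at a simple singular root (Theorem \ref{th:paired}).
\item No deterministic method with paired evaluations has a higher R-order, whatever its memory and arithmetic
(Theorem \ref{th:lower}). The bound holds for quadratic maps on Hilbert space, and for the first $N$ evaluations
in every dimension at least $2N+6$.
\item One split evaluation per iteration suffices for Q-quadratic convergence at a simple singular root
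(Theorem \ref{th:split}).
\item A safeguarded version has error at most $2^{-2^{n-n_0}}$ after $n$ split evaluations, with $n_0$ absolute,
uniformly over singular and nearly singular problems that have a nearby root (Theorem \ref{th:near}).
\end{enumerate}
Thus the idea behind \eqref{eq:KW} does restore quadratic convergence at no extra evaluations, and by (ii) it cannot be
dispensed with. We do not determine the best order for split evaluations.

Several ingredients are borrowed. Bordering, and the use of the symmetry of $f''$ to differentiate the singularity condition,
come from turning point computations \cite{GR,PS}. Stopping deliberately short of the root appears in \cite{KS}, and
second-order models built from earlier iterates appear in \cite{FFS}. Hiding unknown data in directions orthogonal
to all past queries is the resisting oracle technique of \cite{NY}.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:methods} states the two methods.
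Section \ref{sec:analysis} contains the four theorems. Section \ref{sec:transport} returns to
\eqref{eq:transport}, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $f$ map an open subset of a real Banach space $\mathcal X$ into a real Banach space $\mathcal Y$.
Fix $b\in\mathcal Y$ and $\ell\in\mathcal X^*$. Write $\pi_1,\pi_2$ for the two coordinate projections of $\mathcal X\times\RS$,
and $\ball(x,r)$ for the closed ball. The bordered Jacobian is
$$M(x)(d,\lambda)=\big(f'(x)d-\lambda b,\ \ell d\big).$$
When it is invertible we put
$$N(x)y=M(x)^{-1}(y,0),\qquad U(x)=\big(T(x),\sigma(x)\big)=M(x)^{-1}(0,1).$$
Then $\ell\pi_1N(x)=0$, $\ell T(x)=1$ and $N(x)b=(0,-1)$.

\begin{assumption}\label{ass}
The map $f$ is $C^4$ on $\ball(\xo,1/L)$ and $M(\xo)$ is invertible. With $v=T(\xo)$ and some $\nu\in\RS$,
$$f(\xo)=\nu b,\qquad \sigma(\xo)=0,\qquad \chi^\circ:=-\pi_2N(\xo)f''(\xo)vv\ne0 .$$
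The number $L\geq1$ bounds $\|b\|$, $\|\ell\|$, $\|M(\xo)^{-1}\|$, $1/|\chi^\circ|$, and the first four derivatives of $f$ on the ball.
\end{assumption}

The case $\nu=0$ is that of a simple singular root $x^*=\xo$. Indeed, under \eqref{eq:simple}
any $b\notin\operatorname{range}f'(x^*)$ and any $\ell$ that does not vanish on the kernel are admissible.
Small $\nu\ne0$ describes a nearly singular problem.
Constants in $\OO(\cdot)$ and $\asymp$, and the meaning of ``small'' and ``near'', depend only on $L$.

The map $(x,\lambda)\mapsto(f(x)-\lambda b,\ell x)$ has a $C^4$ inverse near $(\xo,\nu)$.
Hence, for $t$ near $\tz=\ell\xo$, the equations
$$f(X(t))=\varphi(t)b,\qquad \ell X(t)=t$$
define a curve $\Gamma(t)=(X(t),\varphi(t))$ whose first four derivatives are $\OO(1)$.
Put $K(t)=f'(X(t))$. Differentiation gives
\begin{equation}\label{eq:curve}
 \Gamma'=U(X),\qquad K'=f''(X)X',\qquad \Gamma''=-N(X)f''(X)X'X' .
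\end{equation}
In particular $\varphi(\tz)=\nu$, $\varphi'(\tz)=0$ and $\varphi''(\tz)=\chi^\circ$.
The offset of a point from the curve is $d(x)=x-X(\ell x)$.

\begin{lemma}\label{lem:basic}
Let $x$ be near $\xo$, and put $t=\ell x$ and $d=d(x)$. Then
\begin{align}
 \Gamma(t)&=(x,0)-N(x)f(x)+\OO(\|d\|^2),\label{eq:corr}\\
 \Gamma'(t)&=U(x)+N(x)K'(t)d+\OO(\|d\|^2).\label{eq:tang}
\end{align}
\end{lemma}

\begin{proof}
We have $f(x)=\varphi(t)b+f'(x)d+\OO(\|d\|^2)$ and $\ell d=0$. Thus $N(x)f(x)=(d,-\varphi(t))+\OO(\|d\|^2)$,
which is \eqref{eq:corr}. By the symmetry of $f''$,
$$f'(x)X'(t)-\varphi'(t)b=\big(f'(x)-K(t)\big)X'(t)=K'(t)d+\OO(\|d\|^2).$$
Since $\ell X'(t)=1$, applying $M(x)^{-1}$ gives \eqref{eq:tang}.
\end{proof}

The iterates will be kept in the sets
$$\TT(h,r)=\{x:\ |\ell x-\tz-h|\le h/2,\ \|d(x)\|\le r\}.$$
If $r\le h$, every $x\in\TT(h,r)$ satisfies $\|x-\xo\|\asymp h$.

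\begin{lemma}\label{lem:start}
If $h$ is small and $\|\bar x-\xo\|\le h^2$, then $\bar x+hT(\bar x)\in\TT(h,\OO(h^2))$.
\end{lemma}

\begin{proof}
The point equals $\xo+hv+\OO(h^2)$, and $X(t)=\xo+(t-\tz)v+\OO(|t-\tz|^2)$.
\end{proof}

\section{Two methods with the cost of Newton's method}\label{sec:methods}

Both methods receive $b$, $\ell$, a point $\bar x$ and a bound $\eps\ge\|\bar x-\xo\|$.
For a target order $\rho\in\{\sqrt3,2\}$ they use the lengths
\begin{equation}\label{eq:h}
 h_0=\eps^{1/8},\qquad \Lambda=\log(1/h_0),\qquad h_{k+1}=\Lambda h_k^{\rho}.
\end{equation}
The $k$th Jacobian is evaluated on purpose at a distance of order $h_k$ from $\xo$, close to the curve.
The difference of two consecutive Jacobians then approximates a multiple of the operator $f''(\xo)v$.

\begin{algorithm}[ht]
\caption{Paired evaluations, $\rho=\sqrt3$}\label{alg:paired}
\textit{Initialization.} Set $x_i=\bar x+h_iT(\bar x)$ for $i=0,1$, and evaluate $f'(x_0)$. Write $t_i=\ell x_i$.

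\textit{Iterative process.} For $k=1,2,\ldots$:
\begin{enumerate}[label=Step \arabic*.,leftmargin=4em,itemsep=0pt]
\item Evaluate $f(x_k)$ and $f'(x_k)$. Set $N=N(x_k)$,
$$w=\frac{x_{k-1}-x_k}{t_{k-1}-t_k},\qquad \Delta=\frac{f'(x_{k-1})-f'(x_k)}{t_{k-1}-t_k}.$$
\item Compute $\Gamma_0=(x_k,0)-Nf(x_k)$ and
$$\Gamma_1=U(x_k)+N\Delta(x_k-\pi_1\Gamma_0),\qquad \Gamma_2=-N\Delta\big(2T(x_k)-w\big).$$
\item Set $s=h_{k+1}-2\pi_2\Gamma_0/\pi_2\Gamma_1$ and $x_{k+1}=\pi_1\big(\Gamma_0+s\Gamma_1+\tfrac12s^2\Gamma_2\big)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Split evaluations, $\rho=2$}\label{alg:split}
\textit{Initialization.} Set $z_i=\bar x+h_iT(\bar x)$ for $i=0,1,2$, and $x_2=\bar x+h_2^{5/6}T(\bar x)$.
Evaluate $f'(z_0)$, $f'(z_1)$ and $f(x_2)$. Write $t_i=\ell z_i$.

\textit{Iterative process.} For $k=2,3,\ldots$:
\begin{enumerate}[label=Step \arabic*.,leftmargin=4em,itemsep=0pt]
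\item Evaluate $f'(z_k)$. Set $N=N(z_k)$, $\Delta=\big(f'(z_{k-1})-f'(z_k)\big)/(t_{k-1}-t_k)$, and define
$$C(x)=(x,0)-\big[N-(\ell x-t_k)N\Delta\pi_1N\big]f(x).$$
\item Let $\widetilde V$ and $V$ be the polynomials of degree at most two such that, for $i=k-2,k-1,k$,
$$\widetilde V(t_i)=U(z_i),\qquad V(t_i)=U(z_i)+N\Delta\Big(z_i-z_k-\int_{t_k}^{t_i}\pi_1\widetilde V\Big).$$
\item Set $\chi=\pi_2\big(V(t_k+h_k)-V(t_k)\big)/h_k$ and
$$u=t_k-\frac{\sigma(z_k)}{\chi}+h_{k+1}^{5/6},\qquad x_{k+1}=\pi_1\Big(C(x_k)+\int_{\ell x_k}^{u}V\Big).$$
\item Evaluate $f(x_{k+1})$ and set
$$t_{k+1}=u-\sqrt{2\pi_2C(x_{k+1})/\chi}+h_{k+1},\qquad z_{k+1}=\pi_1\Big(C(x_{k+1})+\int_u^{t_{k+1}}V\Big).$$
\end{enumerate}
\end{algorithm}

In Algorithm \ref{alg:split} we have $\ell\pi_1V\equiv1$, so $\ell x_{k+1}=u$ and $\ell z_{k+1}=t_{k+1}$.
An iteration of either method needs one value of $f$, one Jacobian and one factorization of the bordered Jacobian.
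In $\RS^n$ the remaining work is a fixed multiple of $n^2$.

\section{Convergence analysis}\label{sec:analysis}

For small $\eps$ the number $\Lambda$ exceeds any given constant, and \eqref{eq:h} yields
\begin{equation}\label{eq:hfacts}
 h_k^{\rho}\le h_{k+1}\le h_k^{8/5},\qquad
 \Lambda h_k\le\big(\Lambda^{1/(\rho-1)}h_0\big)^{\rho^k}\le\eps^{\rho^k/16}.
\end{equation}

\subsection{Order $\sqrt3$ with paired evaluations}

\begin{theorem}\label{th:paired}
Let Assumption \ref{ass} hold with $\nu=0$, and let $\|\bar x-\xo\|\le\eps\le\eps_0(L)$.
Then Algorithm \ref{alg:paired} is well defined and, for all $k$,
$$\|x_{k+1}-\xo\|=\OO\big(\Lambda\|x_k-\xo\|^{\sqrt3}\big),\qquad \|x_k-\xo\|\le\eps^{3^{k/2}/16}.$$
\end{theorem}

\begin{proof}
Put $p=2\sqrt3-3$ and $\theta_k=h_k^p$. By \eqref{eq:hfacts} it suffices to show that $x_k\in\TT(h_k,h_k\theta_k)$ for all $k$.
For $k=0,1$ this follows from Lemma \ref{lem:start}. Assume it for $k-1$ and $k$, and write $h=h_k$ and $\theta=\theta_{k-1}$.
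Since $2p<1$ and $h_{k-1}\le h^{1/\sqrt3}$,
$$h_{k-1}\le\theta^2,\qquad \theta_k\le\theta\le h^{2-\sqrt3}.$$
As $t_{k-1}-t_k\asymp h_{k-1}$, we have $w=v+\OO(\theta)$ and $\Delta=f''(\xo)w+\OO(h_{k-1})$.
Hence $\Delta=K'(t_k)+\OO(\theta)$. Moreover $T(x_k)=v+\OO(h)$, so the symmetry of $f''$ gives
$$\Delta\big(2T(x_k)-w\big)=f''(\xo)vv-f''(\xo)(v-w)(v-w)+\OO(h_{k-1})=f''(\xo)vv+\OO(\theta^2).$$
Lemma \ref{lem:basic} and \eqref{eq:curve} now show that
\begin{equation}\label{eq:jets}
 \Gamma_0=\Gamma(t_k)+\OO(h^2\theta_k^2),\qquad \Gamma_1=\Gamma'(t_k)+\OO(h\theta_k\theta),\qquad
 \Gamma_2=\Gamma''(t_k)+\OO(\theta^2).
\end{equation}
Because $\nu=0$, we have $\varphi(t_k)=\OO(h^2)$, $|\varphi'(t_k)|\asymp h$ and $2\varphi(t_k)/\varphi'(t_k)=t_k-\tz+\OO(h^2)$.
Therefore $\pi_2\Gamma_1\ne0$, $s=\OO(h)$, and
$$\ell x_{k+1}-\tz-h_{k+1}=\OO(h^2+h\theta_k\theta)=\OO(h^{\sqrt3})=\OO(h_{k+1}/\Lambda).$$
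Taylor's formula and \eqref{eq:jets} give
$$d(x_{k+1})=\OO(h^2\theta^2+h^3)=\OO(h^{6-2\sqrt3})=\OO\big((h_{k+1}/\Lambda)^{1+p}\big).$$
For large $\Lambda$ this proves $x_{k+1}\in\TT(h_{k+1},h_{k+1}\theta_{k+1})$.
\end{proof}

\subsection{Optimality of the order $\sqrt3$}

Let $\HH$ be a real Hilbert space. We take $\mathcal X=\mathcal Y=\RS\times\HH$, $b=(1,0)$, $\ell(t,s)=t$ and $\bar x=0$.
A \emph{paired method} produces, for each $n\ge0$, a query point $y_n$ and an approximation $\hat y_n$.
Both are arbitrary deterministic functions of $\eps$ and of the data $(f(y_i),f'(y_i))_{i<n}$.

We shall construct $f$ while the method runs. At each stage there is a plane orthogonal to all earlier queries.
A quadratic form on this plane vanishes at those queries together with its gradient, so it can be added to $f$ unnoticed.
We use one such form to move the root, keeping it singular, and another to create the next plane.

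For a curve $g$ in a Euclidean plane and a given parameter value, define
\begin{equation}\label{eq:ABWR}
 A=|g|,\qquad B=|g'|,\qquad W=|\det(g,g')|,\qquad R=W/B\le A .
\end{equation}
In this subsection $\lesssim$ and $\gtrsim$ hide absolute constants.

\begin{lemma}\label{lem:stage}
Let $E$ be a Euclidean plane and $m\in E$ a unit vector. Let $g:[-1,1]\to E$ and $\varphi:[-1,1]\to\RS$ be $C^2$, with
$|g|,|g'|,|g''|\le1$ and $|\varphi''|\le3$. Let $|\tau|\le1/2$ and $\varphi(\tau)=\varphi'(\tau)=0$.
Suppose that the quantities \eqref{eq:ABWR} at $\tau$ satisfy $W>0$ and $R\ge\kappa A^2$, where $0<\kappa\le1/10$.

Then there are $\tau_+=\tau\pm\kappa W$ and quadratic forms $S,Q$ on $E$, with $\|S\|\lesssim\kappa$ and $\|Q\|\le\kappa$,
such that $\varphi+S\circ g$ and its derivative vanish at $\tau_+$. Moreover, the quantities \eqref{eq:ABWR} of the curve
$(\langle m,g\rangle,Q\circ g)$ at $\tau_+$ satisfy
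\begin{equation}\label{eq:always}
 A_+\ge|Q(g(\tau_+))|\gtrsim\kappa A^2,\qquad \kappa W^2/A\lesssim A_+\lesssim A,\qquad R_+\gtrsim\kappa A_+^2,
\end{equation}
and one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $W_+\gtrsim\kappa AW$ and $R_+\gtrsim\kappa A^2$;
\item $A_+\gtrsim R$, $W_+\gtrsim\kappa RW$ and $R_+\gtrsim\kappa AR$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $\tau_+$.} Put $\mu=\langle m,g\rangle$ and $\delta=\kappa W$. Note that $W\le AB\le\min(A,B)$.
Expanding the determinant in an orthonormal basis containing $m$ gives $W\le|\mu(\tau)|+A|\mu'(\tau)|$.
Multiplying by $\delta/A\le1$, we get $\delta W/A\le|\mu(\tau)|+\delta|\mu'(\tau)|$. So for one choice of sign
\begin{equation}\label{eq:mu}
 |\mu(\tau_+)|\ge\delta W/A-\delta^2/2\ge\kappa W^2/(2A).
\end{equation}
The functions $g$, $g'$ and $\det(g,g')$ are $1$-Lipschitz. Hence $A,B,W,R$ change by a factor at most $2$
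when $\tau$ is replaced by $\tau_+$. From now on $g,g',\mu,\mu'$ denote values at $\tau_+$.

\emph{Choice of $S$.} Let $n_1=g/|g|$ and $n_2$ be orthonormal, and set
$S(s)=\lambda_1\langle n_1,s\rangle^2+\lambda_2\langle n_1,s\rangle\langle n_2,s\rangle$. We need
$$\lambda_1|g|^2=-\varphi(\tau_+),\qquad
 2\lambda_1\langle g,g'\rangle+\lambda_2|g|\langle n_2,g'\rangle=-\varphi'(\tau_+).$$
The right sides are $\lesssim\delta^2$ and $\lesssim\delta$ in modulus. Thus $|\lambda_1|\lesssim\delta^2/A^2\le\kappa^2$ and
$|\lambda_1\langle g,g'\rangle|\lesssim\delta^2/A\le\delta$. The coefficient of $\lambda_2$ has modulus at least $W/2$,
so $|\lambda_2|\lesssim\kappa$.

\emph{Choice of $Q$.} Put $q=2\mu g'-\mu'g$, which is nonzero by \eqref{eq:mu} and the independence of $g,g'$.
Viewing $Q$ as a symmetric matrix, we have $W_+=|g^\top Qq|$. The matrices $G_1=gg^\top$ and $G_2=(gq^\top+qg^\top)/2$
have Frobenius norms $|g|^2$ and at least $|g||q|/\sqrt2$. Take
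$$Q=\frac\kappa2\Big(\frac{G_1}{\|G_1\|_F}\pm\frac{G_2}{\|G_2\|_F}\Big),$$
with the sign for which the two summands have a nonnegative inner product. Then
\begin{equation}\label{eq:Q}
 |Q(g)|\gtrsim\kappa A^2,\qquad W_+\gtrsim\kappa A|q|,\qquad B_+\lesssim|\mu'|+\kappa AB\le|\mu'|+W/A ,
\end{equation}
where the last step uses $R\ge\kappa A^2$. Together with \eqref{eq:mu} and $A_+\le|\mu|+\kappa|g|^2$,
this proves all of \eqref{eq:always} except the bound on $R_+$.

\emph{The two cases.} Write $\widehat W=|\det(g,g')|$, and observe that $|\mu g'-\mu'g|=\widehat W$.
If $|\mu||g'|\le\widehat W/2$, then $|q|\ge\widehat W/2$ and $|\mu'||g|\le3\widehat W/2$.
By \eqref{eq:Q}, $W_+\gtrsim\kappa AW$ and $B_+\lesssim W/A$. This gives (a), and hence $R_+\gtrsim\kappa A_+^2$.

Otherwise $A_+\ge|\mu|\gtrsim R$. The component of $q$ along $m$ is $\mu\mu'$, and its component orthogonal to $g$
has length $2|\mu|\widehat W/|g|$. Hence $|q|\gtrsim|\mu|(|\mu'|+W/A)$.
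By \eqref{eq:Q}, $W_+\gtrsim\kappa|\mu|W$ and $R_+\gtrsim\kappa A|\mu|$, which gives (b).
Finally $A_+\lesssim|\mu|+\kappa A^2\lesssim|\mu|\lesssim A$, so again $R_+\gtrsim\kappa A_+^2$.
\end{proof}

After taking logarithms, case (a) together with \eqref{eq:always} at most triples $\log(1/W)$ in two stages, up to the factors $\kappa$.
This is the source of the number $\sqrt3$. The next lemma shows that case (b) does not raise the growth rate.
Put $\rho=\sqrt3$ and
$$\Psi(a,r,w)=\max\Big\{\frac{w+a}{\rho},\ \min\Big(w,a+\frac w3\Big),\ \frac{w+2r}{3},\ \frac{12r}{11},\ \frac{12(a+r)}{11\rho}\Big\}.$$

\begin{lemma}\label{lem:potential}
Let $0<a\le r$ and $w>0$. Then $\Psi(a_+,r_+,w_+)\le\rho\,\Psi(a,r,w)$ in each of the cases
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $a_+\le\min(2a,2w-a)$, $r_+\le2a$, $w_+\le w+a$;
\item $a_+\le r$, $r_+\le a+r$, $w_+\le w+r$.
\end{enumerate}
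\end{lemma}

\begin{proof}
By homogeneity let $\Psi(a,r,w)=1$. We must show that
$$w_++a_+\le3,\quad \min\big(w_+,a_++\tfrac13w_+\big)\le\rho,\quad w_++2r_+\le3\rho,\quad
 r_+\le\tfrac{11}{12}\rho,\quad a_++r_+\le\tfrac{11}4 .$$
The fourth inequality holds in both cases, since $r_+\le a+r$.

In case (a), $w_++a_+\le\min(w+3a,3w)\le3$. Also $w_+\le\rho$, which gives the second and third inequalities.
Finally $a_++r_+\le\min(4a,2w+a)$. If $w\le1$, this is at most $1+\rho<11/4$. If $w>1$, then $a<2/3$ and it is less than $8/3$.

In case (b),
\begin{gather*}
 w_++a_+\le w+2r\le3,\qquad a_++\tfrac13w_+\le\tfrac13(w+2r)+\tfrac23r\le\tfrac{29}{18}<\rho,\\
 w_++2r_+\le(w+a)+(a+r)+2r\le\tfrac{23}{12}\rho+\tfrac{11}6<3\rho,\qquad
 a_++r_+\le\tfrac{11}{12}(1+\rho)<\tfrac{11}4 .
\end{gather*}
This covers all five inequalities.
\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $L$ and $\eps_0>0$ with the following property.
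Let $\HH$ be infinite-dimensional and $0<\eps\le\eps_0$. For every paired method there is a polynomial map $f$ of degree two
that satisfies Assumption \ref{ass} with $\nu=0$ and $\|\xo\|\le\eps$, and for which
\begin{equation}\label{eq:lower}
 \|\hat y_n-\xo\|\ge\eps^{4\cdot3^{n/2}}\qquad\text{for all }n\ge0 .
\end{equation}
If $\RS\times\HH$ has finite dimension at least $2N+6$, the same holds for $0\le n\le N$.
\end{theorem}

\begin{proof}
Put $\beta=\eps/4\le1/10$ and $\kappa_n=\Theta^{-n-1}$, where $\Theta$ is a large absolute constant.
Fix orthonormal $e_1,e_2\in\HH$.

\emph{The maps.} We construct $v_0,v_1,\ldots$ extending $e_1,e_2$ to an orthonormal system, planes
$E_n\subset\operatorname{span}\{e_1,e_2,v_0,\ldots,v_{n-1}\}$, and quadratic forms $S_n,Q_n$ on $E_n$ of norm $\lesssim\kappa_n$.
The forms are extended to $\HH$ by orthogonal projection. For large $\Theta$ their norms sum to at most $1/10$. Set
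$$f_n(t,s)=\Big(t^2+\sum_{k<n}S_k(s),\ \ s-\beta(e_1+te_2)-\sum_{k<n}Q_k(s)v_k\Big).$$
The second component is triangular. It vanishes exactly on the curve $s_n(t)$ given by
$$s_0(t)=\beta(e_1+te_2),\qquad s_{k+1}(t)=s_k(t)+Q_k(s_k(t))v_k .$$
By induction $|s_n|,|s_n'|,|s_n''|\le2\beta$ on $[-1,1]$. On this curve the first component of $f_n$ is
$\varphi_n(t)=t^2+\sum_{k<n}S_k(s_k(t))$, and $1\le\varphi_n''\le3$.
Let $g_n$ be the projection of $s_n$ on $E_n$.

\emph{The induction.} We maintain three properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $E_n$ is orthogonal to the $\HH$-components of $y_0,\ldots,y_{n-1}$.
\item $\varphi_n(\tau_n)=\varphi_n'(\tau_n)=0$ for some $\tau_n$.
\item The quantities \eqref{eq:ABWR} of $g_n$ at $\tau_n$ satisfy $W_n>0$ and $R_n\ge\kappa_nA_n^2$.
\end{enumerate}
They hold for $E_0=\operatorname{span}\{e_1,e_2\}$ and $\tau_0=0$, with $A_0=R_0=\beta$ and $W_0=\beta^2$.

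Given $f_n$, let the method compute $y_n$ and $\hat y_n$ from the data of $f_n$ at $y_0,\ldots,y_{n-1}$.
Choose a unit vector $m_n\in E_n$ orthogonal to $y_n$. Choose a unit vector $v_n\in\HH$ orthogonal to
the $2n+4$ vectors $e_1,e_2,v_0,\ldots,v_{n-1},y_0,\ldots,y_n,\hat y_n$.
Apply Lemma \ref{lem:stage} to $g_n,\varphi_n,m_n,\kappa_n$ to obtain $\tau_{n+1},S_n,Q_n$, and put
$E_{n+1}=\operatorname{span}\{m_n,v_n\}$. The lemma applies because $|\tau_n|\le\sum_{k<n}\kappa_kW_k\le\beta$.
Now $g_{n+1}=\langle m_n,g_n\rangle m_n+Q_n(g_n)v_n$. Properties (i) and (ii) persist, and so does (iii), by
\eqref{eq:always}, if $\Theta$ is large.

\emph{The limit.} Let $f=\lim f_n$, $s=\lim s_n$, $\varphi=\lim\varphi_n$ and $\tz=\lim\tau_n$.
The curves converge in $C^2$, so $\varphi(\tz)=\varphi'(\tz)=0$ and $1\le\varphi''(\tz)\le3$.
The point $\xo=(\tz,s(\tz))$ has norm at most $3\beta$, and $M(\xo)$ differs from an isometry by $\lesssim\beta$.
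Hence Assumption \ref{ass} holds with $\nu=0$ and an absolute $L$.
By (i), the forms $S_k,Q_k$ and their gradients vanish at $y_i$ whenever $k>i$.
So the method, applied to $f$, produces the same points $y_n$ and $\hat y_n$.

\emph{The error.} As $\hat y_n$ is orthogonal to $v_n$, we have $\|\hat y_n-\xo\|\ge|Q_n(g_n(\tz))|$.
Since $W_k\le A_k$ and $A_{k+1}\lesssim A_k$, for large $\Theta$
$$|\tz-\tau_{n+1}|\le\sum_{k>n}\kappa_kA_k\lesssim\kappa_{n+1}A_n .$$
Between $\tau_{n+1}$ and $\tz$ we have $|g_n|\lesssim A_n$, so $Q_n\circ g_n$ changes by $\lesssim\kappa_n\kappa_{n+1}A_n^2$.
For large $\Theta$, \eqref{eq:always} therefore gives
\begin{equation}\label{eq:err}
 \|\hat y_n-\xo\|\gtrsim\kappa_nA_n^2 .
\end{equation}
Now fix $\Theta$. Let $a_n,r_n,w_n$ be the logarithms of $1/A_n,1/R_n,1/W_n$, and put $\Psi_n=\Psi(a_n,r_n,w_n)$.
By Lemma \ref{lem:stage}, one case of Lemma \ref{lem:potential} holds after $C_1(n+1)$ is subtracted from each of
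$a_{n+1},r_{n+1},w_{n+1}$, where $C_1$ is absolute. Adding $c\geq0$ to all arguments raises $\Psi$ by at most $2c$. Hence
$\Psi_{n+1}\le\rho\Psi_n+2C_1(n+1)$. Since $\Psi_0=\rho\log(1/\beta)$,
$$2a_n\le a_n+r_n\le\tfrac{11}{12}\rho\Psi_n\le\rho^n\big(\tfrac{11}4\log(1/\beta)+C_2\big)$$
with $C_2$ absolute. For small $\eps$, this and \eqref{eq:err} give \eqref{eq:lower}.
In finite dimension we stop after stage $N$ and take $f=f_{N+1}$, which requires only $\dim\HH\ge2N+5$.
\end{proof}

\begin{remark}
The constants of Theorem \ref{th:paired} do not depend on the dimension, so it applies uniformly to the maps just constructed.
For fixed large $L$ and small $\eps$, the least number of paired evaluations that guarantees an error $\delta$ in all dimensions
is therefore $\log_{\sqrt3}\log(1/\delta)$, up to a term that stays bounded as $\delta\to0$.
\end{remark}

\subsection{Quadratic convergence with split evaluations}

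Now $\rho=2$. The invariant of Algorithm \ref{alg:split} is
\begin{equation}\label{eq:inv}
 z_i\in\TT\big(h_i,h_i^{5/3}\big)\quad(i=k-2,k-1,k),\qquad x_k\in\TT\big(h_k^{5/6},h_k^{7/6}\big).
\end{equation}
It holds for $k=2$ by Lemma \ref{lem:start}, because $\eps\le h_2^2$.
We use $h_i^2\le h_{i+1}\le h_i^{8/5}$ from \eqref{eq:hfacts} without further mention.

\begin{lemma}\label{lem:model}
Let Assumption \ref{ass} and \eqref{eq:inv} hold, let $\eps$ be small, and write $h=h_k$.
If $h\le r\le h_{k-1}$ and $|t-\tz|\le3r$, then
\begin{equation}\label{eq:V}
 V(t)=\Gamma'(t)+\OO(rh^{2/3}).
\end{equation}
If moreover $x$ is near $\xo$ and $\ell x=t$, then
\begin{equation}\label{eq:C}
 C(x)=\Gamma(t)+\OO\big(\|d(x)\|^2+rh^{1/3}\|d(x)\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Gamma'$ is interpolated at $t_k,t_{k-1},t_{k-2}$ from data with errors $\eta_k,\eta_{k-1},\eta_{k-2}$.
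Let $h\le r\le h_{k-2}$, $\bar r=\max(r,h_{k-1})$ and $|t-\tz|\le3r$. By Lagrange's formula and its remainder, the error at $t$ is
\begin{equation}\label{eq:lagrange}
 \OO\Big(\frac{\bar r}{h_{k-1}}\eta_k+\frac{r}{h_{k-1}}\eta_{k-1}+\frac{r\bar r}{h_{k-2}^2}\eta_{k-2}+r\bar rh_{k-2}\Big).
\end{equation}
For $\widetilde V$ we have $\eta_i=\OO(h_i^{5/3})$. Taking $r=h_i$ with $i=k-1,k-2$, we find that
$\widetilde V-\Gamma'=\OO(h_i^{5/3})$ on $[t_k,t_i]$. Thus
$$z_i-z_k-\int_{t_k}^{t_i}\pi_1\widetilde V=d(z_i)+\OO\big(h^{5/3}+h_i^{8/3}\big)=d(z_i)+\OO(h_i^{8/3}),\qquad i=k-1,k-2 .$$
Since $f'(z_i)=K(t_i)+\OO(h_i^{5/3})$, we also have
\begin{equation}\label{eq:Delta}
 \Delta=K'(\tz)+\OO(h_{k-1}^{2/3}),
\end{equation}
and so $N\Delta=N(z_i)K'(t_i)+\OO(h_i+h_{k-1}^{2/3})$. By \eqref{eq:tang}, the data of $V$ have errors
$$\eta_k=\OO(h^{5/3}),\qquad \eta_{k-1}=\OO(h_{k-1}^{7/3}),\qquad \eta_{k-2}=\OO(h_{k-2}^{8/3}).$$
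For $r\le h_{k-1}$ the bound \eqref{eq:lagrange} becomes
$\OO\big(h^{5/3}+rh_{k-1}^{4/3}+rh_{k-1}h_{k-2}^{2/3}\big)=\OO(rh^{2/3})$. This is \eqref{eq:V}.

Next put $D=K(t)-f'(z_k)$. Then $D=\OO(r)$, and \eqref{eq:Delta} gives $D=(t-t_k)\Delta+\OO(rh^{1/3})$.
The Neumann series yields $N(X(t))=N-ND\pi_1N+\OO(r^2)$, where $r\le h^{1/2}$.
So the bracket $\widehat N$ in the definition of $C(x)$ equals $N(X(t))+\OO(rh^{1/3})$.
Also $\widehat Nb=(0,-1)$ exactly. Applying $\widehat N$ to $f(x)=\varphi(t)b+K(t)d(x)+\OO(\|d(x)\|^2)$ proves \eqref{eq:C}.
\end{proof}

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} and \eqref{eq:inv} hold, let $\eps$ be small, and let $|\nu|\le h_k^4$.
Then iteration $k$ of Algorithm \ref{alg:split} is well defined and \eqref{eq:inv} holds for $k+1$.
\end{lemma}

\begin{proof}
Write $h=h_k$ and $\omega=h_{k+1}^{5/6}=\Lambda^{5/6}h^{5/3}$, so that $h^{5/3}\le\omega\le h^{4/3}$.
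By \eqref{eq:V} with $r=h$, we have $\chi=\chi^\circ+\OO(h^{2/3})$ and $\sigma(z_k)=\chi^\circ(t_k-\tz)+\OO(h^{5/3})$. Hence
$$u-\tz=\omega+\OO(h^{5/3})=\omega\big(1+\OO(\Lambda^{-5/6})\big).$$
Apply Lemma \ref{lem:model} with $r=h^{5/6}$. It gives $C(x_k)=\Gamma(\ell x_k)+\OO(h^{7/3})$.
The integral in Step 3 has error $\OO(r^2h^{2/3})=\OO(h^{7/3})$ as well. Therefore
$$d(x_{k+1})=\OO(h^{7/3})=\OO\big(\Lambda^{-7/6}h_{k+1}^{7/6}\big),$$
and $x_{k+1}$ is as required.

Now \eqref{eq:C} with $r=h$ gives $C(x_{k+1})=\Gamma(u)+\OO(h^{11/3})$. Since $|\nu|\le h^4$,
$$2\pi_2C(x_{k+1})/\chi=(u-\tz)^2\big(1+\OO(h^{2/3})\big)+\OO(h^{11/3}).$$
This number is positive, because $h^{11/3}\le h^{1/3}\omega^2$. Its square root is
$$u-\tz+\OO\big(\omega h^{2/3}+h^{11/3}/\omega\big)=u-\tz+\OO(h^2).$$
Thus $t_{k+1}-\tz=h_{k+1}(1+\OO(1/\Lambda))$. The integral in Step 4 runs over an interval of length $\OO(\omega)$.
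By \eqref{eq:V} with $r=h$,
$$d(z_{k+1})=\OO\big(h^{11/3}+\omega h^{5/3}\big)=\OO\big(\Lambda^{-5/6}h_{k+1}^{5/3}\big).$$
For large $\Lambda$ this proves \eqref{eq:inv} for $k+1$.
\end{proof}

\begin{theorem}\label{th:split}
Let Assumption \ref{ass} hold with $\nu=0$, and let $\|\bar x-\xo\|\le\eps\le\eps_0(L)$.
Then Algorithm \ref{alg:split} is well defined and, for all $k$,
$$\|z_{k+1}-\xo\|=\OO\big(\Lambda\|z_k-\xo\|^2\big),\qquad \|z_k-\xo\|\le\eps^{2^k/16}.$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step}, \eqref{eq:inv} holds for all $k\ge2$. Hence $\|z_k-\xo\|\asymp h_k$.
Now use \eqref{eq:h} and \eqref{eq:hfacts}.
\end{proof}

\subsection{Nearly singular roots}

We now drop the assumption $\nu=0$, and the method is not told $\nu$. Suppose that $f$ has a root in $\ball(\xo,\eps)$.
Then $\nu$ is small, so the roots near $\xo$ are the points $X(t)$ with $\varphi(t)=0$.
It follows that $\nu=\OO(\eps^2)$ and that there are two such roots, which coincide if $\nu=0$.
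Let $x^*$ be the one with the smaller value of $\ell$. Then
\begin{equation}\label{eq:root}
 x^*=\xo-\sqrt{-2\nu/\chi^\circ}\;v+\OO(|\nu|),\qquad |\sigma(x^*)|\asymp|\nu|^{1/2}.
\end{equation}

The \emph{safeguarded method} runs Algorithm \ref{alg:split} as long as its formulas are defined, its points stay in
$\ball(\bar x,h_0^{1/2})$, and
\begin{equation}\label{eq:test}
 \|f(x_k)\|+\|x_k-z_k\|^2+\sigma(z_k)^2\le h_k .
\end{equation}
Its approximation is the last $z_k$ that passed this test. If the run stops and $j$ is the last index that passed,
it continues as follows.
\begin{enumerate}[itemsep=0pt]
\item Set $y=z_j$ and $\eta=h_j^{1/3}$. Repeat seven times:
$$y'=y-\pi_1N(y)f(y),\quad \chi=\frac{\sigma(y'+\eta T(y'))-\sigma(y')}{\eta},\quad
 y\leftarrow y'-\frac{\sigma(y')}{\chi}T(y'),\quad \eta\leftarrow\eta^{3/2}.$$
\item Put $\hat\nu=-\pi_2N(y)f(y)$. Run Newton's method from $y-\sqrt{-2\hat\nu/\chi}\;T(y)$, and take its iterates as the approximations.
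\end{enumerate}

\begin{theorem}\label{th:near}
Let Assumption \ref{ass} hold, let $\|\bar x-\xo\|\le\eps\le\eps_0(L)$, and let $f$ have a root in $\ball(\xo,\eps)$.
There is an absolute constant $n_0$ such that, for every $n\ge n_0$, the safeguarded method approximates $x^*$ with error at most
$2^{-2^{n-n_0}}$ using at most $n$ values of $f$ and $n$ Jacobians. Neither $\eps_0$ nor $n_0$ depends on $\nu$.
\end{theorem}

\begin{proof}
Suppose that index $k$ passes the test. The inverse map of Section \ref{sec:prelim} is Lipschitz, so
$\Gamma(\ell x_k)=(x_k,0)+\OO(h_k)$. Hence $\varphi(\ell x_k)=\OO(h_k)$ and
$\varphi'(\ell x_k)=\sigma(z_k)+\OO(h_k^{1/2})=\OO(h_k^{1/2})$. It follows that
\begin{equation}\label{eq:passed}
 \|z_k-\xo\|=\OO(h_k^{1/2}),\qquad \nu=\OO(h_k).
\end{equation}
By \eqref{eq:root} and \eqref{eq:hfacts}, $\|z_k-x^*\|\le h_k^{1/4}\le2^{-2^k}$ for small $\eps$.
This proves the claim while the run lasts.

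Conversely, if \eqref{eq:inv} holds and $|\nu|\le h_k^2$, the left side of \eqref{eq:test} is $\OO(h_k^{7/6})$ and the test is passed.
This covers $k=2$. Suppose the run stops after index $j$, and write $h=h_j$. Then $|\nu|>h^4$. Otherwise Lemma \ref{lem:step}
would apply to all $k\le j$, and index $j+1$ would pass because $h^4\le h_{j+1}^2$.

By \eqref{eq:passed}, the seven rounds start with $\|y-\xo\|\le\eta$. In one round, $y'$ and $y'+\eta T(y')$ have offsets $\OO(\eta^2)$
by Lemma \ref{lem:basic}. Thus $\chi=\chi^\circ+\OO(\eta)$, and the new $y$ is within $\OO(\eta^2)$ of $\xo$, hence within $\eta^{3/2}$.
At the end $\|y-\xo\|\le h^5$, $\chi=\chi^\circ+\OO(h)$ and $\hat\nu=\nu+\OO(h^{10})=\nu(1+\OO(h))$.
By \eqref{eq:root} and \eqref{eq:passed}, Newton's method starts with an error
$$\delta_0=\OO\big(|\nu|+h|\nu|^{1/2}+h^5\big)=\OO\big(h^{1/2}|\nu|^{1/2}\big).$$
At $x^*$ we have $(f')^{-1}=\pi_1N-\sigma^{-1}T\,\pi_2N=\OO(|\nu|^{-1/2})$. Hence
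$q:=L\|f'(x^*)^{-1}\|\delta_0\le h^{1/4}\le2^{-2^j}$, and also $\delta_0\le2^{-2^j}$.
By the standard local estimate, the $i$th Newton iterate has error at most $q^{2^i-1}\delta_0\le2^{-2^{i+j}}$.
The number of evaluations of either kind used by then exceeds $i+j$ by at most an absolute constant.
\end{proof}

\section{Application to the transport equation}\label{sec:transport}

Let $x^*(\alpha,c)$ be the minimal positive solution of \eqref{eq:transport}, and write $f'(x)=I-G(x)$.
For $x>0$ the matrix $G(x)$ is nonnegative and irreducible, and its spectral radius increases strictly with each component of $x$.
It is known that $x^*(\alpha,c)$ exists and that the spectral radius of $G$ at this point is at most one,
with equality exactly for $(\alpha,c)=(0,1)$; see \cite{JL,GL,Lu,LL}.

\begin{corollary}
Fix $n$, and take $b=e$ and $\ell=e^\top$. Let $\eps$ be sufficiently small and $\|\bar x-x^*(0,1)\|\le\eps/2$.
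For $(\alpha,c)=(0,1)$, Algorithms \ref{alg:paired} and \ref{alg:split} converge to the minimal positive solution with Q-orders
$\sqrt3$ and $2$. For all $(\alpha,c)$ in a neighborhood of $(0,1)$ depending on $n$ and $\eps$, the bound of
Theorem \ref{th:near} holds with $x^*=x^*(\alpha,c)$.
\end{corollary}

\begin{proof}
In the critical case, the Perron--Frobenius theorem shows that the right and left kernels of the Jacobian are spanned by positive vectors
$v=(v_1,v_2)$ and $w$. Since $f''vv=-2\big(v_1\circ Pv_2,\ v_2\circ\widetilde Pv_1\big)<0$, we have $w^\top f''vv\ne0$.
Also $w^\top e>0$ and $e^\top v>0$. So Assumption \ref{ass} holds with $\nu=0$.
By the implicit function theorem applied to $\varphi'(t)=0$, it holds for nearby parameters with a common $L$ and a
continuously varying $\xo$.

It remains to check that $x^*(\alpha,c)\to x^*(0,1)$. The bound on the spectral radius gives
$\xi_iP_{ij}\zeta_j\widetilde P_{ji}\le1$, and $\xi,\zeta\ge e$. Hence these solutions stay bounded as $(\alpha,c)\to(0,1)$.
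Any limit point is a positive solution of the critical system, so it dominates $x^*(0,1)$.
The spectral radius there is at most one, so it equals $x^*(0,1)$.
Finally, both roots near $\xo$ are positive, and the minimal one has the smaller value of $e^\top x$.
\end{proof}

\begin{remark}
Theorem \ref{th:lower} concerns methods that see $f$ only through its values and Jacobians.
It does not restrict methods that use the structure of \eqref{eq:transport}, such as the shift technique in \cite{BIP}.
Unlike \eqref{eq:KW}, our methods are not claimed to converge monotonically or from the zero vector.
\end{remark}

\section{Conclusions}\label{sec:concl}

At a simple singular root, the optimal dimension-independent order of deterministic methods that evaluate $f$ and $f'$ at a common point
is $\sqrt3$. Evaluating them at different points gives quadratic convergence at the same cost, and a safeguard makes the error bound
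uniform for nearly singular roots. The analysis is local and in exact arithmetic, and we report no numerical experiments.

A split evaluation can be simulated by two paired ones. Theorems \ref{th:lower} and \ref{th:split} therefore place the optimal order for split
evaluations between $2$ and $3$. We leave open its exact value, as well as the optimal orders in these two models at roots of higher corank.

\end{document}
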